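# How Often Must a Neural-Linear Bandit Retrain? Tight Trade-offs Between Width, Retraining and Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural-linear contextual bandits retrain a representation offline, freeze it for $T$ steps, and meanwhile update only a head on its $p$ outputs. We determine the price of this arrangement. For two arms and worst-case context sequences, the minimax regret has the order of the fully online regret plus $TN_\star$, capped at the horizon. Here $N_\star=\Theta(\ln M/\ln p)$ for the hardest class of $M$ reward functions. When $p$ is at most a constant fraction of the input dimension $d$, we have $N_\star=\widetilde\Theta(d/p)$ for linear rewards and $N_\star=\widetilde\Theta(W)$ for ReLU networks with $W$ parameters. So width can replace retraining for linear models, but barely helps for real networks. The upper bounds use a linear head on posterior samples and need no overparameterisation. The lower bounds allow any offline training rule and cover UCB and Thompson sampling heads.

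**Keywords:** Contextual bandits · Representation learning · Neural networks · Minimax regret

## 1 Introduction

A contextual bandit agent repeatedly observes one context per arm, pulls an arm and receives a noisy reward. Neural networks model such rewards well, but updating one after every decision is expensive. The *neural-linear* design [19] therefore trains the lower layers occasionally and explores with a small head on their output.

Chen, Xie, Liu and Zhao [6] formalised this design as InLUCB. It runs $N$ iterations, each consisting of $T$ online steps on $p$ frozen features and one offline update. They bound the regret of a variant by $\widetilde O((N+T\sum_n\epsilon_n)\sqrt{Tp})$, where $\epsilon_n$ is the error of the $n$th representation. They control $\sum_n\epsilon_n$ only when the true representation is linear, and note that they have no general bound on it. This leaves the basic question open: *how much regret does freezing cost, and how much retraining does a wider head save?*

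**Contributions.** We answer both parts. Let $K$ be the number of arms and $H=NT$ the horizon.

**(1)** For any class of $M$ reward functions and any width $p$, a linear head attains regret $O(\sqrt{KH\ln M}+T\ln M/\ln(2p))$. The bound extends to neural networks (Theorem 1).

**(2)** For linear rewards, a polynomial-time method attains $\widetilde O(\sqrt{KdH}+Td/p)$, with no sparsity or low-rank assumption (Theorem 2).

**(3)** We prove matching lower bounds for two arms (Theorem 3 and Corollary 1). The first rate is optimal up to a constant, even among all heads that decide with $\mathrm{poly}(p)$ arithmetic operations. ReLU networks need on the order of one retraining per parameter.

## 2 Related Work

**Neural Contextual Bandits.** NeuralUCB [26] explores over all network parameters. Neural-LinUCB [22] explores in the last layer only, but that layer is as wide as the input. Both analyses rely on the neural tangent kernel. CBRAP [23] and sketched linear bandits [15] reduce the dimension, and pay for the projection error or the discarded spectrum. These works do not give a trade-off between width and retraining.

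**Batches and Delays.** A learner with no online head is a batched learner. For adversarial contexts, the known bounds are $\widetilde O(\sqrt{dH}+Td)$ for linear rewards [12] and $\widetilde O(\tilde d\sqrt H+T\tilde d)$ for tangent kernels of effective dimension $\tilde d$ [11]. For $M$ arbitrary functions, the delayed-feedback result of [16] gives $O(\sqrt{KH\ln M}+T\sqrt{N\ln M})$. Theorem 2 divides the terms $Td$ and $T\tilde d$ by $p$, up to logarithms. Theorem 1 replaces $T\sqrt{N\ln M}$ by a term that does not grow with $N$. For i.i.d. contexts, $O(\log\log H)$ well-timed updates suffice [20]. We assume no context distribution.

**Techniques.** We use inverse gap weighting [1,9], ensembles of models [17], and a potential and decoupling argument in the style of [24]. The importance-sampling cost is exponential in a divergence, as in [5]. Using fresh randomness in each block resembles sketch switching [4]. Lemma 5 combines volume sampling [8] with Maurey's empirical method; for a fixed set of vectors, bounds like its first part appear in [7]. The one-iteration lower bound combines the index problem [14] with sign-pattern counting, as used against fixed embeddings [3,13]. A logarithmic return on parallel work is also known in boosting [18].

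## 3 Problem Formulation and Background

**Problem Setting.** There are $K\ge2$ arms. The contexts $\mathbf x_{t,a}$, for $t\in[H]$ and $a\in[K]$, are arbitrary. They are fixed in advance and revealed one step at a time. Rewards $r_{t,a}\in[0,1]$ are independent across steps, with mean $g(\mathbf x_{t,a})$ for an unknown $g$. Write $\mathbf x_t$ and $r_t$ for the context and reward of the chosen arm $a_t$, and put $\xi_t=r_t-g(\mathbf x_t)$. The regret is
$$R\triangleq\mathbb E\sum_{t=1}^H\Big[\max_a g(\mathbf x_{t,a})-g(\mathbf x_t)\Big].$$

**Learners of Width $p$.** At the start of iteration $n$, the learner chooses any map $f_n$ from contexts to $\mathbb R^p$. At each step, before the contexts arrive, it chooses a *decision rule* that maps $(f_n(\mathbf x_{t,a}))_{a\in[K]}$ to an arm. Both choices may use the whole raw history, randomness and unlimited computation.

A lower bound must restrict the rules, since one real number can encode a whole context. For $K=2$, the head has *complexity* $\sigma$ if each of its rules is a function of the signs of at most $\sigma$ polynomials, each of degree at most $\sigma$, in the $2p$ features. For example:

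- Linear Thompson sampling has $\sigma=1$.
- LinUCB, and hence InLUCB, has $\sigma=4$, as one sees by squaring twice.
- Arbitrary rules on $b$-bit features have $\sigma\le 2p\,2^b$.
- Rules evaluated with $\tau$ arithmetic operations and comparisons have $\sigma\le2^{O(\tau)}$ [10].

**Inverse Gap Weighting.** Given scores $y\in[0,1]^K$ and $\gamma>0$, let $\Delta_y(a)=\max_c y_c-y_a$. Give each arm other than the first maximiser the probability $q(a|y)=1/(K+\gamma\Delta_y(a))$, and give that maximiser the rest. Then
$$\sum_a q(a|y)\Delta_y(a)\le \frac{K-1}{\gamma},\qquad \frac1{q(a|y)}\le K+\gamma\Delta_y(a)\quad\text{for all }a.\tag{1}$$
For $K=2$ and a fixed random seed, this rule compares $y_1-y_2$ with three constants. With linear scores clipped to $[0,1]$, it has complexity at most 20.

## 4 The Interconnected Posterior-Feature Framework

A single fitted model does not tell the head which alternatives remain plausible. We therefore use posterior samples as the features.

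**Offline Representation Learning.** Let $\pi$ be a prior on a measurably parameterised class of $[0,1]$-valued functions. Define
$$\mu_t(dh)\propto\pi(dh)\exp\Big(-\sum_{s<t}(h(\mathbf x_s)-r_s)^2\Big).$$
An iteration starting at step $t$ takes independent draws from $\mu_t$ as the coordinates of $f_n$.

**Online Exploration.** The head splits the iteration into blocks. In each block it selects one coordinate from a group that it has not used before. Its weight vector is thus a coordinate vector. Given the features, its amortised cost is $O(p+K)$ per step.

> **Algorithm 1 (general rewards).** Let $J=\lfloor\sqrt p\rfloor$. In each iteration, starting at step $t_0$:
>
> 1. Draw $J$ groups of $J$ functions, all independently from $\mu_{t_0}$. These form $f_n$.
> 2. Split the iteration into $J$ consecutive blocks of length at most $\lceil T/J\rceil$.
> 3. At the first step $t_1$ of block $j$, select $h$ from group $j$ with probability proportional to $\exp(-\sum_{t_0\le s<t_1}(h(\mathbf x_s)-r_s)^2)$.
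> 4. Throughout the block, draw $a_t\sim q(\cdot|y)$ with $y_a=h(\mathbf x_{t,a})$.

**Linear Rewards.** Suppose $g(\mathbf x)=\mathbf w^\top\mathbf x$ with $\|\mathbf w\|\le B$ and $\|\mathbf x\|\le1$. The features are now the mean of a Gaussian posterior and $p-1$ centred, rescaled draws from it. The head combines all of them.

> **Algorithm 2 (linear rewards).** In each iteration, starting at step $t_0$:
>
> 1. Set $\mathbf A=B^{-2}\mathbf I+\sum_{s<t_0}\mathbf x_s\mathbf x_s^\top$ and $\hat{\mathbf w}=\mathbf A^{-1}\sum_{s<t_0}r_s\mathbf x_s$.
> 2. Draw $\mathbf S\in\mathbb R^{(p-1)\times d}$ with independent $\mathcal N(0,1/(p-1))$ entries. Set $f_n(\mathbf x)=(\hat{\mathbf w}^\top\mathbf x,\ \mathbf S\mathbf A^{-1/2}\mathbf x)$.
> 3. At step $t$, fit $\boldsymbol\theta_t$ by ridge regression, with unit penalty, of $r_s-\hat{\mathbf w}^\top\mathbf x_s$ on $\mathbf S\mathbf A^{-1/2}\mathbf x_s$ over $t_0\le s<t$.
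> 4. Draw $a_t\sim q(\cdot|y)$, where $y_a$ is $(1,\boldsymbol\theta_t)^\top f_n(\mathbf x_{t,a})$ clipped to $[0,1]$.

## 5 Regret Analysis

We do not try to make a representation uniformly accurate. Instead, we show that the head imitates a fully online learner until the current iteration has revealed a certain amount of information. That amount is about $\ln p$ in general and about $p$ for linear rewards. The total information is bounded, so few iterations can exceed it. The proofs are in Appendices A–C.

**Theorem 1.** *Let $\Lambda\ge1$ satisfy $\Lambda\ge-\ln\pi\{h:\|h-g\|_\infty\le\varepsilon\}+H\varepsilon^2$ for some $\varepsilon\ge0$. For all $K,N,T,p$, Algorithm 1 with $\gamma=\sqrt{KH/\Lambda}$ has*
$$R=O\Big(\sqrt{KH\Lambda}+\frac{T\Lambda}{\ln(2p)}\Big).$$

If $g$ belongs to a class of $M$ functions, the uniform prior gives $\Lambda=\max\{1,\ln M\}$.

For linear rewards, let $\Gamma$ bound $\ln\det(\mathbf I+B^2\sum_{t\le H}\mathbf x_t\mathbf x_t^\top)$ over all arm sequences. One can always take $\Gamma=d\ln(1+HB^2/d)$.

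**Theorem 2.** *There is a universal constant $C_0$ such that the following holds whenever $k=\lfloor p/(C_0\ln(KH))\rfloor\ge1$. Algorithm 2 with $\gamma=\sqrt{KH/(1+\Gamma)}$ has*
$$R\le10\sqrt{KH(1+\Gamma)}+T\Gamma/k+1.$$
*Suppose instead that each iteration ends once the log-determinant of $B^{-2}\mathbf I+\sum_{s\le t}\mathbf x_s\mathbf x_s^\top$ has grown by more than $k$. Then at most $1+\Gamma/k$ representations are used, and the term $T\Gamma/k$ disappears.*

One construction gives all the lower bounds on the price of freezing. A class *contains an $(s,m)$-selector* if there are contexts $\mathbf x(j,v)$, for $j\in[s]$ and $v\in[0,1]^m$, with the following property. For every $i\in[m]^s$, some $g$ in the class satisfies $g(\mathbf x(j,v))=v_{i_j}$ for all $j$ and $v$.

**Theorem 3.** *Let $K=2$, and suppose the class contains an $(s,m)$-selector with $m\ge200\,p\ln(e\sigma)$. Every learner of width $p$ and head complexity $\sigma$ has, on some instance,*
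$$R\ge T\min\{N,s\}/8.$$
*If the learner chooses its retraining times adaptively but uses at most $s/16$ representations, and $H\ge s$, then $R\ge H/32$ on some instance.*

**Corollary 1.** *Let $K=2$ and fix $\sigma\ge20$. There are constants $c,C>0$ such that the minimax regret of learners of width $p$ has order*
$$\min\big\{H,\ \sqrt{HD}+TN_\star\big\},$$
*with $D$ and $N_\star$ as follows.*

| Reward class | Range | $D$ | $N_\star$ | Tight up to |
|---|---|---|---|---|
| Hardest class of $M$ functions | $M\ge Cp$ | $\ln M$ | $\ln M/\ln(2p)$ | constants |
| Linear, $B=\sqrt d$ | $C\ln(2H)\le p\le cd$ | $d$ | $d/p$ | logarithms |
| ReLU networks | $p\le cd$ | $W$ | $W$ | logarithms |

*The networks have inputs in the unit ball of $\mathbb R^d$, two hidden layers of width $d$, and output clipped to $[0,1]$. Their $W=\Theta(d^2)$ parameters lie in $[-d^2,d^2]$. The first row also holds for $\sigma=2^{\mathrm{poly}(p)}$, provided $M\ge200\,p\ln(e\sigma)$.*

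*Remark 1.* When iterations are long, average regret $\varepsilon$ takes about $N_\star/\varepsilon$ retrainings. Halving this number requires doubling the width for linear rewards, and squaring it for general classes.

*Remark 2.* Theorem 2 applies to any fixed feature map. A model that is linear in the $W$ tangent features of a network, with polynomially bounded norms, pays $\widetilde O(TW/p)$ for freezing. The network itself pays $\Omega(TW)$ once $N\ge W$. Linearisation therefore understates the need for retraining by a factor of about $p$.

The gain from width depends on the contexts being fixed before the features are drawn.

**Proposition 1.** *Let $K=2$, let the class be the $M$ coordinate functions on $\{0,1\}^M$, and let features have $b$ bits. If each iteration's contexts may be chosen after seeing $f_n$, then every learner can be forced to have $R\ge\frac T{16}\min\{N,\lfloor\log_4\frac{M}{6pb}\rfloor\}$.*

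On this class, Algorithm 1 uses one-bit features. So the factor $\ln(2p)$ in Theorem 1 is lost against such an adversary.

## 6 Conclusion

Freezing a representation adds a term $TN_\star$ to the minimax regret. We have determined $N_\star$ for general finite classes, linear models and ReLU networks, and in each case a linear head attains it. Three limits remain. Tightness is proved for two arms. Algorithm 1 needs offline posterior sampling, which we do not claim is efficient for networks. Finally, our methods explore by inverse gap weighting, so the upper bounds are not guarantees for InLUCB itself.

## Appendix A. Proof of Theorem 1

The first lemma bounds the regret of exploring around one random model by the error of an *independent* copy. The potential in Lemma 2 measures this decoupled error.

**Lemma 1.** *Fix $v\in[0,1]^K$. Let $y,y'\in[0,1]^K$ be i.i.d., let $\mathcal E$ be any event, and put $X=\sum_aq(a|y')(y_a-v_a)^2$. Then*
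$$\mathbb E\Big[\max_av_a-\sum_aq(a|y')v_a\Big]\le\frac{5K}\gamma+2\gamma\,\mathbb E[1_{\mathcal E}X]+4\Pr(\mathcal E^c).$$

*Proof.* Put $\eta=y-v$, $\kappa=K/\gamma$ and $U=\frac\gamma21_{\mathcal E}X+1_{\mathcal E^c}+\frac\kappa2$. Every arm $c$ satisfies $|\eta_c|\le1$ and
$$|\eta_c|\le\frac\gamma2q(c|y')\eta_c^2+\frac1{2\gamma q(c|y')}.$$
By (1), it follows that
$$|\eta_c|\le U+\tfrac12\Delta_{y'}(c).\tag2$$

Draw $a\sim q(\cdot|y)$ and $a'\sim q(\cdot|y')$. By symmetry, $\mathbb Ev_a=\mathbb Ev_{a'}$ and $\alpha\triangleq\mathbb E\Delta_y(a')=\mathbb E\Delta_{y'}(a)$. For every arm $c$,
$$\Delta_y(c)+v_c-v_a=\Delta_y(a)+\eta_a-\eta_c.\tag3$$
Take $c=a'$ in (3), and apply (1) and (2). This gives $\alpha\le\kappa+2\mathbb EU+\alpha/2+\kappa/2$, so $\alpha\le3\kappa+4\mathbb EU$.

Next take $c=a^*$, a maximiser of $v$. Put $\alpha^*=\mathbb E\Delta_y(a^*)=\mathbb E\Delta_{y'}(a^*)\ge0$. Then
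$$\alpha^*+\mathbb E[v_{a^*}-v_a]\le\kappa+2\mathbb EU+\alpha/2+\alpha^*/2.$$
Hence $\mathbb E[v_{a^*}-v_{a'}]\le\frac52\kappa+4\mathbb EU$, which implies the claim. ∎

For an interval of steps $I=[t,t')$, define
$$Y_I(h)=\exp\Big(-\sum_{s\in I}\big[(h(\mathbf x_s)-r_s)^2-\xi_s^2\big]\Big),\qquad Z_I=\mathbb E_{h\sim\mu_t}Y_I(h),\qquad D_I=\mathbb E[-\ln Z_I].$$
Then $w_I=Y_I/Z_I$ is the density of $\mu_{t'}$ with respect to $\mu_t$. Over adjacent intervals, $Z_I$ is therefore multiplicative and $D_I$ is additive.

**Lemma 2.** *We have $D_I\ge0$, $\ D_{[1,H+1)}\le\Lambda$, and $\mathbb E\ln\mathbb E_{\mu_t}w_I^2\le2D_I$.*

*Proof.* Fix $h$ and put $\eta_s=h(\mathbf x_s)-g(\mathbf x_s)$. Step $s$ contributes the factor $F_s=\exp(-\eta_s^2+2\eta_s\xi_s)$ to $Y_I(h)$. Given the past and $a_s$, Hoeffding's lemma gives $\mathbb Ee^{\lambda\xi_s}\le e^{\lambda^2/8}$. Under the same conditioning,
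$$\mathbb EF_s\le e^{-\eta_s^2/2}\le1-\eta_s^2/3,\qquad\mathbb EF_s^2\le1.\tag4$$
Thus $\mathbb EZ_I\le1$ and $\mathbb E\,\mathbb E_{\mu_t}Y_I^2\le1$. The first and third claims follow from Jensen's inequality, since $\ln\mathbb E_{\mu_t}w_I^2=\ln\mathbb E_{\mu_t}Y_I^2-2\ln Z_I$.

For the second claim, let $\mathcal B=\{h:\|h-g\|_\infty\le\varepsilon\}$. Jensen's inequality gives
$$-\ln Z_{[1,H+1)}\le-\ln\pi(\mathcal B)+\mathbb E_{h\sim\pi(\cdot|\mathcal B)}\sum_s(\eta_s^2-2\eta_s\xi_s).$$
The right side has expectation at most $\Lambda$. ∎

**Lemma 3.** *Let $\nu$ have density $w>0$ with respect to $\mu$, and let $\rho=\ln\mathbb E_\mu w^2$. Draw $h_1,\dots,h_J$ independently from $\mu$, and select $h=h_l$ with probability proportional to $w(h_l)$. Put $\bar w=\frac1J\sum_lw(h_l)$. For every function $\varphi\ge0$,*
$$\mathbb E[1\{\bar w\ge\tfrac12\}\varphi(h)]\le2\,\mathbb E_\nu\varphi,\qquad\Pr(\bar w<\tfrac12)\le\frac{\rho}{\ln(1+J/4)}.$$

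*Proof.* The first expectation is at most $\frac2J\mathbb E\sum_lw(h_l)\varphi(h_l)=2\mathbb E_\nu\varphi$. By Chebyshev's inequality, the probability is at most $\min\{1,4(e^\rho-1)/J\}$. The function $4(e^\rho-1)/J$ is convex, vanishes at $\rho=0$, and equals 1 at $\rho=\ln(1+J/4)$. This gives the second bound. ∎

*Proof of Theorem 1.* Fix a block $I=[t_1,t_2)$ of an iteration that starts at $t_0$. Condition on the actions and rewards before $t_1$, and put $\mu=\mu_{t_0}$ and $\nu=\mu_{t_1}$. The block's group has not influenced any action, so it is still i.i.d. from $\mu$. The function $h'$ used in the block is therefore selected as in Lemma 3.

Let $(h,\bar w)$ come from an independent repetition of that selection, with a new group. Let $\tilde h\sim\nu$ be independent of both. Write $q_t$ for the arm distribution that $h'$ induces at step $t$, and define
$$\Phi(h,h')=\sum_{t\in I}\sum_aq_t(a)\big(h(\mathbf x_{t,a})-g(\mathbf x_{t,a})\big)^2,$$
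$$\delta=\mathbb E\min\{1,\Phi(\tilde h,h')\},\qquad\beta=\Pr(\bar w<\tfrac12).$$

Let $\mathcal E=\{\bar w\ge\frac12,\ \Phi(h,h')\le1\}$. Lemma 3, applied for fixed $h'$, gives $\mathbb E[1_{\mathcal E}\Phi(h,h')]\le2\delta$ and $\Pr(\mathcal E^c)\le\beta+2\delta$. Summing Lemma 1 over $t\in I$ bounds the conditional regret of the block by
$$5K|I|/\gamma+(4\gamma+8|I|)\delta+4|I|\beta.\tag5$$

We bound $\delta$ first. Given $h'$, the steps of the block are independent. By (4),
$$\mathbb E[Y_I(\tilde h)\mid\tilde h,h']\le e^{-\Phi(\tilde h,h')/3}\le1-\tfrac14\min\{1,\Phi(\tilde h,h')\}.$$
Since $-\ln Z_I\ge1-Z_I$, removing the conditioning gives $\mathbb E\delta\le4D_I$.

For $\beta$, Lemmas 2 and 3 give
$$\mathbb E\beta\le\frac{2D_{[t_0,t_1)}}{\ln(1+J/4)}\le\frac{2D_{[t_0,t_0+T)}}{\ln(1+J/4)}.$$
Summing (5) over all blocks and using additivity of $D$,
$$R\le\frac{5KH}\gamma+\big(16\gamma+32\lceil T/J\rceil\big)\Lambda+\frac{8T\Lambda}{\ln(1+J/4)}.$$
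Both $J$ and $\ln(1+J/4)$ are $\Omega(\ln(2p))$. The rounding adds at most $32\Lambda$, which is at most $32\sqrt{H\Lambda}$ when $\Lambda\le H$. When $\Lambda>H$, the theorem follows from $R\le H$. ∎

## Appendix B. Proof of Theorem 2

For vectors $\mathbf z_1,\dots,\mathbf z_\tau$ with Gram matrix $\mathbf L$, and for $y\in\mathbb R^\tau$, define
$$\mathbf V_t=\mathbf I+\sum_{s<t}\mathbf z_s\mathbf z_s^\top,\qquad c_t=1+\mathbf z_t^\top\mathbf V_t^{-1}\mathbf z_t,\qquad P_t(y)=\mathbf z_t^\top\mathbf V_t^{-1}\sum_{s<t}y_s\mathbf z_s.$$
Thus $P_t(y)$ is the ridge prediction of $y_t$, and it is linear in $y$.

**Lemma 4.** *For every $y$,*
$$\prod_tc_t=\det(\mathbf I+\mathbf L),\qquad\sum_t\frac{(y_t-P_t(y))^2}{c_t}=y^\top(\mathbf I+\mathbf L)^{-1}y.$$
*If $\tau\le H$, and $\mathbf z_t$ and the event $\{t\le\tau\}$ are determined before $\xi_t$ is drawn, then*
$$\mathbb E\sum_{t\le\tau}P_t(\xi)^2/c_t\le\tfrac14\,\mathbb E\ln\det(\mathbf I+\mathbf L).$$

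*Proof.* The identities are known [25]. Under $\mathcal N(0,\mathbf I+\mathbf L)$, the law of $y_t$ given the earlier coordinates is $\mathcal N(P_t(y),c_t)$. Comparing the joint density with the product of these conditional densities proves both.

Taking $y=\xi$ gives $\sum(\xi_t-P_t(\xi))^2/c_t\le\sum\xi_t^2$. The cross terms have mean zero, so
$$\mathbb E\sum P_t(\xi)^2/c_t\le\mathbb E\sum\xi_t^2(1-1/c_t)\le\tfrac14\mathbb E\sum\ln c_t.\qquad∎$$

The played contexts depend on $\mathbf S$. The next lemma is deterministic, so it applies despite this dependence.

**Lemma 5.** *Let $\mathbf u_1,\dots,\mathbf u_\tau$ have Gram matrix $\mathbf L$, with $G\triangleq\ln\det(\mathbf I+\mathbf L)\le k$ for an integer $k\ge1$. Suppose that $\frac12\|\mathbf u\|^2\le\|\mathbf{Su}\|^2\le\frac32\|\mathbf u\|^2$ on the span of any at most $10k$ of them. Then the Gram matrix $\mathbf L'$ of the vectors $\mathbf{Su}_i$ satisfies*
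$$\mathbf I+\mathbf L'\succeq\tfrac12(\mathbf I+\mathbf L),\qquad\ln\det(\mathbf I+\mathbf L')\le2G.$$

*Proof.* Draw $Q\subseteq[\tau]$ with probability $\det\mathbf L_Q/\det(\mathbf I+\mathbf L)$, where $\mathbf L_Q$ is the principal submatrix. Then $\mathbb E|Q|=\operatorname{tr}\mathbf L(\mathbf I+\mathbf L)^{-1}\le k$.

Let $\mathbf u_i^\perp$ be the part of $\mathbf u_i$ orthogonal to the vectors indexed by $Q$. For $i\notin Q$, we have $\det\mathbf L_{Q\cup\{i\}}=\|\mathbf u_i^\perp\|^2\det\mathbf L_Q$. Summing over $Q$ and $i$ gives $\mathbb E\sum_i\|\mathbf u_i^\perp\|^2=\mathbb E|Q|$. We may therefore fix $Q$ with $|Q|+\sum_i\|\mathbf u_i^\perp\|^2\le2k$.

For $\alpha\in\mathbb R^\tau$, write $\mathbf v=\sum\alpha_i\mathbf u_i=\mathbf v_0+\sum\alpha_i\mathbf u_i^\perp$, where $\mathbf v_0$ is in the span indexed by $Q$. Put $b=\sum|\alpha_i|\|\mathbf u_i^\perp\|\le\sqrt{2k}\|\alpha\|$. Consider the random vector equal to $b\,\mathrm{sign}(\alpha_i)\mathbf u_i^\perp/\|\mathbf u_i^\perp\|$ with probability $|\alpha_i|\|\mathbf u_i^\perp\|/b$, taken to be zero if $b=0$. Let $\mathbf v'$ be $\mathbf v_0$ plus the average of $2k$ independent copies of it. Then
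$$\mathbb E\mathbf v'=\mathbf v,\qquad\mathbb E\|\mathbf v'\|^2\le\|\mathbf v\|^2+\|\alpha\|^2.$$

Let $\mathbf v''$ be an independent copy of $\mathbf v'$. Together they lie in the span of at most $6k$ of the $\mathbf u_i$. On that span, the symmetric form $\mathbf S^\top\mathbf S-\mathbf I$ has norm at most $\frac12$. Hence
$$\big|\|\mathbf{Sv}\|^2-\|\mathbf v\|^2\big|=\big|\mathbb E\,\mathbf v'^\top(\mathbf S^\top\mathbf S-\mathbf I)\mathbf v''\big|\le\tfrac12\big(\|\mathbf v\|^2+\|\alpha\|^2\big).$$
This proves the first claim.

For the second, let $\psi_j(\mathbf L)=\sum_{|Q|=j}\det\mathbf L_Q$. This is the $j$th elementary symmetric polynomial of the eigenvalues. Put $\ell=10k$. For $j\le\ell$, the hypothesis gives $\psi_j(\mathbf L')\le(3/2)^j\psi_j(\mathbf L)$. Also, $\psi_{j+\ell}\le\psi_j\psi_\ell$, and $\det(\mathbf I+\lambda\mathbf L)\le e^{\lambda G}$ for $\lambda\ge1$. Therefore
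$$\det(\mathbf I+\mathbf L')=\sum_j\psi_j(\mathbf L')\le e^{3G/2}+\psi_\ell(\mathbf L')\det(\mathbf I+\mathbf L'),$$
$$\psi_\ell(\mathbf L')\le2^{-\ell}\psi_\ell(3\mathbf L)\le2^{-\ell}(e^{3G}-1)\le3G(e^3/1024)^k\le G/(10k).$$
It follows that $\ln\det(\mathbf I+\mathbf L')\le\frac32G-\ln(1-\frac G{10k})\le2G$. ∎

*Proof of Theorem 2.* The argument covers both schedules.

**Step 1: the sketch.** On a fixed subspace of dimension $\ell$, the matrix $\mathbf S$ preserves squared norms within the factors $\frac12$ and $\frac32$ with probability at least $1-\delta$, provided $p-1\ge C'(\ell+\ln(1/\delta))$ for a universal $C'$ [2]. Take a union bound over the at most $(KH)^{10k}$ spans of $10k$ vectors $\mathbf A^{-1/2}\mathbf x_{t,a}$. For $C_0$ large enough, $\mathbf S$ has this property on all of them with probability at least $1-H^{-2}$. Call such an iteration *sound*.

Within an iteration, put $\mathbf u_t=\mathbf A^{-1/2}\mathbf x_t$ and $\zeta_t=(\mathbf w-\hat{\mathbf w})^\top\mathbf x_t$. Let $G_t=\ln\det(\mathbf I+\sum_{t_0\le s\le t}\mathbf u_s\mathbf u_s^\top)$, starting from $G_{t_0-1}=0$. The final values of $G_t$ over all iterations sum to at most $\Gamma$. So at most $\Gamma/k$ iterations have a final value above $k$.

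A step $t$ of a sound iteration is *active* if $G_{t-1}\le k$, and *good* if $G_t\le k$. Being active is determined before $a_t$ is drawn. Being good is determined before $\xi_t$ is drawn.

**Step 2: the exact learner.** Let $\eta_t$ be the error in predicting $g(\mathbf x_t)$ by ridge regression on all earlier data, with penalty $B^{-2}$. Apply Lemma 4 to the vectors $B\mathbf x_t$ over the whole horizon. The quadratic form of the noiseless rewards is at most $\|\mathbf w/B\|^2\le1$. Hence $\mathbb E\sum_t\eta_t^2/c_t\le2+\Gamma/2$.

Within an iteration, the vectors $\mathbf u_t$ have these same values $c_t$. Their ridge predictor satisfies $\eta_t=P_t(\zeta)-\zeta_t+P_t(\xi)$. Applying Lemma 4 in each iteration gives
$$\mathbb E\sum_{t=1}^H\frac{(\zeta_t-P_t(\zeta))^2}{c_t}\le2(2+\Gamma/2)+\Gamma/2=4+\tfrac32\Gamma.\tag6$$

**Step 3: the head.** Use primes for the quantities of Lemma 4 computed from the vectors $\mathbf{Su}_t$. Before clipping, the head's error on the played arm is $\eta'_t=P'_t(\zeta)-\zeta_t+P'_t(\xi)$. After clipping, its squared error is at most
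$$\min\{1,\eta_t'^2\}\le\eta_t'^2/c_t'+(1-1/c'_t)\le\eta_t'^2/c'_t+\ln c'_t.$$
The good steps form a prefix of the iteration. Restrict $\zeta$, $\mathbf L$ and $\mathbf L'$ to that prefix. By Lemmas 4 and 5, the expected total squared error there is at most
$$\mathbb E\big[2\zeta^\top(\mathbf I+\mathbf L')^{-1}\zeta+\tfrac32\ln\det(\mathbf I+\mathbf L')\big]\le\mathbb E\big[4\zeta^\top(\mathbf I+\mathbf L)^{-1}\zeta+3\ln\det(\mathbf I+\mathbf L)\big].$$
By Lemma 4 and (6), the sum over iterations is at most $16+9\Gamma$. At most $\Gamma/k\le\Gamma$ active steps are not good. So the expected squared error over all active steps is at most $16+10\Gamma$.

**Step 4: regret.** For scores $y$ and means $v$, put $\eta=y-v$ and $X=\sum_aq(a|y)\eta_a^2$. By (3), the regret of a step is
$$\sum_aq(a|y)(\Delta_y(a)+\eta_a)-\eta_{a^*}-\Delta_y(a^*).$$
We have $\sum_aq(a|y)\eta_a\le\frac{\gamma X}4+\frac1\gamma$ and $|\eta_{a^*}|\le\frac{\gamma X}4+\frac1{\gamma q(a^*|y)}$. By (1), the regret of the step is at most $2K/\gamma+\gamma X/2$, as in [9].

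The active steps therefore cost at most
$$2KH/\gamma+\gamma(8+5\Gamma)\le10\sqrt{KH(1+\Gamma)}.$$
Some iteration is unsound with probability at most $1/H$, which costs at most 1. Sound iterations contain at most $T\Gamma/k$ inactive steps under the fixed schedule, and none under the other schedule. ∎

## Appendix C. Proofs of the Lower Bounds

*Proof of Theorem 3.* Draw $i$ uniformly from $[m]^s$. At each step of iteration $j\le s$, draw a fresh uniform $v\in\{0,1\}^m$ and offer $\mathbf x(j,v)$ and $\mathbf x(j,\mathbf 1-v)$. The rewards are noiseless and equal $v_{i_j}$ and $1-v_{i_j}$. All draws are made in advance, so it suffices to bound the average regret.

Fix $j$ and a representation $f$. Let $\mathrm{err}_f(l)$ be the least probability of choosing the worse arm when $i_j=l$, over all rules of complexity $\sigma$. We claim that
$$\frac1m\sum_{l=1}^m\mathrm{err}_f(l)\ge\frac18.\tag7$$

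Choose a best rule for each $l$. Together, these rules map the features of $v$ to a word $\hat v\in\{0,1\}^m$, where $\hat v_l=1$ if rule $l$ picks the first arm. Rule $l$ errs exactly when $\hat v_l\ne v_l$.

Warren's theorem [21], in the form given in [10], says that $n'\ge n$ polynomials of degree at most $\sigma$ in $n$ variables have at most $(8e\sigma n'/n)^n$ sign patterns in $\{-,0,+\}^{n'}$. Take $n=2p$ and $n'=m\sigma$, and put $u=m/p$. Then $\hat v$ takes at most $(4e\sigma^2u)^{2p}$ values.

Since $u\ge200\ln(e\sigma)$, we have $2\ln u\le u/16$ and $2\ln(4e\sigma^2)+\ln2\le u/16$. So $\hat v$ takes at most $\frac12e^{m/8}$ values. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most an $e^{-m/8}$ fraction of the cube. At least half of all $v$ are therefore farther than $m/4$ from every possible $\hat v$. This proves (7).

The representation $f_j$ is independent of $i_j$, and each rule is chosen before the current $v$ is seen. By (7), every step of iteration $j\le s$ has expected regret at least $1/8$. This holds even if the head is told $i_j$, and it proves the first claim.

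For adaptive retraining, use $s$ segments of length $\lfloor H/s\rfloor$ in place of the iterations. The representation in force at the start of segment $j$ is independent of $i_j$. Let $\beta_j$ be the probability that it is replaced during the segment. Each step of the segment has expected regret at least $1/8-\beta_j$. Since $\sum_j\beta_j\le s/16$, we get $R\ge\lfloor H/s\rfloor s/16\ge H/32$. ∎

*Proof of Corollary 1.* **Upper bounds.** Both algorithms have head complexity at most 20. The first two rows follow from Theorems 1 and 2.

For networks, the map from parameters to functions is $d^{O(1)}$-Lipschitz in the supremum norms. The uniform prior on parameters, with $\varepsilon=H^{-1/2}$, gives $\Lambda=O(W\ln(dH))$. Theorem 1 then gives the third row.

**The term $TN_\star$.** We exhibit a selector in each class and apply Theorem 3. Let $m_0=\lceil200p\ln(e\sigma)\rceil$.

For finite classes, take the $(s,m_0)$-selector itself, with $s=\lfloor\ln M/\ln m_0\rfloor$. It has $m_0^s\le M$ functions. Moreover, $\ln m_0=O(\ln(2p))$ even when $\sigma=2^{\mathrm{poly}(p)}$.

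For linear rewards, take $s=\lfloor d/m_0\rfloor$ disjoint groups of $m_0$ coordinates. Let $\mathbf x(j,v)$ equal $v/\sqrt{m_0}$ on group $j$ and zero elsewhere. Let $\mathbf w$ equal $\sqrt{m_0}$ at coordinate $i_j$ of each group $j$ and zero elsewhere. Then $\|\mathbf x\|\le1$ and $\|\mathbf w\|\le\sqrt d$.

For networks, let $m=\lfloor d/3\rfloor$, which is at least $m_0$ when $c$ is small. Take $s=m^2$, and write $j=(a,b)\in[m]^2$. Let $\mathbf x(j,v)=(u,u',v)/\sqrt d$, padded with zeros, where $u$ and $u'$ are the indicator vectors of $a$ and $b$. The first hidden layer copies $v$ and computes the $m$ units
$$\Big(\sum_{a'}i_{(a',b')}u_{a'}+mu'_{b'}-m\Big)_+,\qquad b'\in[m].$$
Only the unit with $b'=b$ is non-zero, so their sum is $z=i_j$. Using $3m$ units in the second layer, the network outputs
$$\sum_{l=1}^m\big[(z-l+v_l)_+-2(z-l)_++(z-l-v_l)_+\big]=\sum_{l=1}^m(v_l-|z-l|)_+=v_{i_j}.$$
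All parameters lie in $[-d^2,d^2]$, and $s=\Theta(W)$.

**The term $\sqrt{HD}$.** This part is standard. Let $n\le H$, $L=\lfloor H/n\rfloor$ and $\varepsilon=1/(8\sqrt L)$. Suppose the class realises all $2^n$ ways of assigning the means $\frac12+\varepsilon$ and $\frac12-\varepsilon$ within $n$ pairs of contexts. Choose an assignment uniformly, and show each pair $L$ times with Bernoulli rewards.

For one pair, the two alternatives have Kullback–Leibler divergence at most $16L\varepsilon^2=1/4$. By Pinsker's inequality, each choice is wrong with probability at least $1/4$. Hence $R=\Omega(\sqrt{nH})$.

A class of $M$ functions allows any $n\le\log_2M$. Linear rewards allow $n\le d/2$, using coordinate vectors as contexts. Networks allow $n\le s$, using the selector with $v_1=\frac12+\varepsilon$, $v_2=\frac12-\varepsilon$ and $i_j\in\{1,2\}$. In each case $R=\Omega(\min\{H,\sqrt{HD}\})$.

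The larger of the two lower bounds is at least half their sum, which completes the proof. ∎

*Proof of Proposition 1.* Draw the true coordinate $i$ uniformly. The adversary maintains a set $V\ni i$, initially $[M]$. It offers pairs of contexts $(v,\mathbf 1-v)$, with $v$ binary and supported on $V$.

The features of such a pair take at most $2^{2pb}$ values, so some value is shared by at least $2^{|V|-2pb}$ vectors $v$. If $|V|\ge12pb$, this exceeds $2^{|V|}e^{-|V|/8}$. Two of these vectors, $v$ and $v'$, then differ on more than a quarter of $V$. If $|V|<12pb$, choose $v$ and $v'$ arbitrarily.

At each step of the iteration, the adversary uses $v$ or $v'$ according to a fair coin. Afterwards it replaces $V$ by $\{l\in V:(v_l,v'_l)=(v_i,v'_i)\}$. Given the history, $i$ remains uniform on $V$.

Fix all randomness other than $i$. Before iteration $n$, the possible sets $V$ partition $[M]$ into at most $4^{n-1}$ parts. If $M\ge6pb\,4^n$, then $|V|\ge12pb$ with probability at least $1/2$. In that case, $v_i\ne v'_i$ with probability at least $1/4$. When this happens, every decision is wrong with probability $1/2$, because the two pairs have the same features. So the iteration has expected regret at least $T/16$. Summing over these iterations proves the claim. ∎
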